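\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\sV}{\widetilde V}
\newcommand{\cM}{{\mathfrak M}}
\newcommand{\cF}{{\mathfrak F}}
\newcommand{\R}{{\cal R}}
\newcommand{\U}{{\cal U}}
\newcommand{\G}{{\cal G}}
\newcommand{\s}{{\cal S}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbe}{{\mathbb E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\VaR}{{\sf V@R}}
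\newcommand{\sA}{{\sf A}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\ri}{{\rm ri}}

\title{\bf Non-randomized policies in risk-averse Stochastic Optimal Control: necessity of concavity and convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of this paper is to determine which risk functionals obey the known results on non-randomized policies in robust risk-averse Stochastic Optimal Control. We consider finite horizon problems with finitely supported noise and convex ambiguity sets, where a randomized control is evaluated by averaging the risks of its realizations. One law invariant, monotone and translation equivariant functional is used at all stages. We show that existence of a non-randomized optimal policy always implies absence of a duality gap if and only if the functional is concave in the probability measure, and we compute the worst single stage gap exactly. All convex problems have non-randomized optimal policies if and only if the functional is convex. They all have no duality gap if and only if it is also quasi-concave in the probability measure. If only single stage problems are considered, convexity is not necessary, but every exception is the minimum of a convex functional and the essential supremum. For the Value-at-Risk, with finitely many controls and a polyhedral ambiguity set, deciding existence of a non-randomized optimal policy in a single stage problem is NP-complete.
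\end{abstract}

\section{Introduction}

The purpose of this paper is to find out how far the theory of non-randomized policies in robust risk averse Stochastic Optimal Control (SOC) can be extended. When the distribution of the noise is selected by an adversary (the nature), the controller may gain by choosing controls at random. In the risk neutral case with convex ambiguity sets, and under standard regularity conditions, there is no such gain precisely when the min-max problems in the dynamic equations have saddle points. This was shown in \cite{LiSha} for Markov Decision Processes and in \cite[Theorem 4.1]{SL24} for SOC. For the interchange of the min and max operators in convex models see also \cite{BG}.

Shapiro and Li \cite[Section 3.2]{SL25} extended this theory to risk functionals, and obtained two results. The saddle point criterion remains valid if the functional is {\em concave in the probability measure}. Convex problems have non-randomized optimal policies if the functional is {\em convex}. Both conditions are only shown to be sufficient, and there are good reasons for trying to remove them. The Value-at-Risk, which is the main example of \cite{SL25}, satisfies neither. Some coherent risk measures are not concave in the probability measure \cite{AS}. Moreover, such concavity conflicts with statistical robustness \cite{SL26}.

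Randomization in static problems was studied by Delage, Kuhn and Wiesemann \cite{DKW}. They give sufficient conditions, of convexity and quasi-concavity type, for optimality of deterministic decisions, and show that randomization can be beneficial under ambiguity. A converse of the minimax theorem, for continuous evaluations of the payoff distribution in matrix games, is given in \cite[Theorem 7.1]{ICS}. In both papers the randomization is a part of the distribution being evaluated, whereas in \cite{SL25} it is averaged outside the risk functional. We are not aware of earlier results showing necessity of either of the two conditions above.

Our results are the following. They concern law invariant, monotone and translation equivariant functionals, finitely supported noise and convex ambiguity sets. No continuity with respect to the probability measure is assumed.
\begin{itemize}
\item The saddle point criterion, stated in terms of the duality gap, holds for all problems iff the functional is concave in the probability measure. In single stage problems its worst failure is exactly the worst failure of concavity (Theorem \ref{th-gap} and Corollary \ref{cor-concave}).
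\item All convex problems have non-randomized optimal policies iff the functional is convex (Theorem \ref{th-convex}). They all have no duality gap iff it is convex and quasi-concave in the probability measure (Theorem \ref{th-nogap}). Linear problems with at most two stages suffice as counterexamples.
\item The second stage cannot be omitted, since there are non-convex functionals for which no single stage convex problem needs randomization. Each of them is the minimum of a convex functional and the essential supremum (Theorem \ref{th-static}).
\item For the Value-at-Risk both results of \cite{SL25} fail by nearly the whole range of the costs. Unless ${\rm P}={\rm NP}$, no condition verifiable in polynomial time can replace the saddle point criterion (Section \ref{sec-var}).
\end{itemize}
The sufficiency parts of these statements follow the arguments of \cite{SL24,SL25}, based on Jensen's inequality and Sion's theorem. The contribution of this paper is the necessity parts and the constructions behind them.

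The following notation is used throughout. By $\cF$ we denote the set of finitely supported probability distributions on $\bbr$, by $\delta_z$ the Dirac measure at $z$, and by $\ind_A$ the indicator function of a set $A$. Also $[a]_+:=\max\{a,0\}$. For $F,G\in\cF$ we write $F\preceq G$ if there exist random variables $X\sim F$ and $Y\sim G$ with $X\le Y$. The total variation distance $d(F,G)$ is the minimal probability of $\{X\ne Y\}$ over all $X\sim F$ and $Y\sim G$. For $Z\sim F$, the largest point of the support $\supp(F)$ is denoted by $\max Z$ or $\max F$. The relative interior of a convex set $\cM$ is $\ri(\cM)$.

\section{Risk functionals and dynamic equations}

A law invariant risk functional is given by a mapping $\rho:\cF\to\bbr$. For a random variable $Z$ with finitely many values, $\R^P(Z):=\rho(F)$, where $F$ is the distribution of $Z$ under the probability measure $P$. We write $\rho(Z)$ when $P$ is clear from the context.

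\begin{assumption}\label{ass-basic}
If $Z\ge Z'$, then $\rho(Z)\ge\rho(Z')$. Also $\rho(Z+\tau)=\rho(Z)+\tau$ for $\tau\in\bbr$, and $\rho(0)=0$.
\end{assumption}

This assumption is in force in the entire paper. It implies that $\rho(Z)\le\max Z$ and
\begin{equation}\label{lip}
|\rho(Z)-\rho(Z')|\le\|Z-Z'\|_\infty .
\end{equation}

\begin{definition}
The functional is {\em convex} if $\rho(\tau Z+(1-\tau)Z')\le\tau\rho(Z)+(1-\tau)\rho(Z')$ for all jointly distributed $Z,Z'$ and $\tau\in[0,1]$. It is {\em concave in $P$} if $\rho(\tau F+(1-\tau)G)\ge\tau\rho(F)+(1-\tau)\rho(G)$ for all $F,G\in\cF$ and $\tau\in[0,1]$. It is {\em quasi-concave in $P$} if the last inequality holds with right hand side $\min\{\rho(F),\rho(G)\}$.
\end{definition}

By a {\em problem} we mean the following data for stages $t=1,...,T$: a compact set $\U_t\subset\bbr^{m_t}$ of controls, a finite set $\Xi_t$, a convex compact set $\cM_t$ of probability measures on $\Xi_t$, a continuous cost $c_t(x,u,\xi)$ and a continuous transition mapping $\Phi_t(x,u,\xi)$, together with a continuous final cost $c_{T+1}(x)$. All sets are nonempty, and the states $x$ range over Euclidean spaces. Following \cite[Section 3.2]{SL25}, let $V_{T+1}=\sV_{T+1}=W_{T+1}=c_{T+1}$ and
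\begin{align}
V_t(x)&=\inf_{u\in\U_t}\,\sup_{P\in\cM_t}\R^P\big[c_t(x,u,\xi)+V_{t+1}(\Phi_t(x,u,\xi))\big],\label{dynV}\\
\sV_t(x)&=\inf_{Q}\,\sup_{P\in\cM_t}\int_{\U_t}\R^P\big[c_t(x,u,\xi)+\sV_{t+1}(\Phi_t(x,u,\xi))\big]\,dQ(u),\label{dynR}\\
W_t(x)&=\sup_{P\in\cM_t}\,\inf_{u\in\U_t}\R^P\big[c_t(x,u,\xi)+W_{t+1}(\Phi_t(x,u,\xi))\big],\label{dynW}
\end{align}
where $Q$ ranges over the probability measures on $\U_t$. By backward induction and \eqref{lip}, these functions are continuous, the infimum in \eqref{dynV} is attained, and
\[
W_t(\cdot)\le\sV_t(\cdot)\le V_t(\cdot).
\]

The problem has a {\em non-randomized optimal policy} if the infimum in \eqref{dynR} is always attained at a Dirac measure. Equivalently, $V_t(\cdot)=\sV_t(\cdot)$ for all $t$. The problem has {\em no duality gap} if $V_t(\cdot)=W_t(\cdot)$ for all $t$. If \eqref{dynV} has a saddle point for all $t$ and $x$, then there is no duality gap. The converse holds whenever the supremum in \eqref{dynW} is attained. We work with the duality gap, so that our counterexamples are not caused by lack of attainment.

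A problem is {\em convex} if the sets $\U_t$ are convex, the costs are convex in $(x,u)$, and the mappings $\Phi_t$ are affine in $(x,u)$. It is {\em linear} if, moreover, the costs are affine in $(x,u)$ and the sets $\U_t$ and $\cM_t$ are polytopes. It is {\em static} if $T=1$, the final cost is zero, and the cost $c_u(\xi):=c_1(x,u,\xi)$ does not depend on $x$. In that case we drop the subscript $t$, and $V,\sV,W$ are numbers.

We use Sion's theorem \cite{sion} in the following form. Let $A$ and $B$ be convex subsets of Euclidean spaces, with $A$ compact. Let $f:A\times B\to\bbr$ be continuous and convex in the first argument, and continuous and quasi-concave in the second. Then $\min_A\sup_Bf=\sup_B\min_Af$.

\section{Saddle point criterion}

We begin with a combinatorial observation, which is the round-robin argument familiar in fair division (e.g., \cite{CKM}). It will be applied first to the probability measure of the nature, and later to the control.

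Let $n,k\ge2$ be integers and $J:=\{1,...,nk\}$. A {\em labeling} is a mapping $\chi:J\to\{0,1,...,n\}$ which takes the value $0$ exactly $n$ times, and each of the values $1,...,n$ exactly $k-1$ times.

\begin{lemma}\label{lem-label}
For every probability vector $\nu$ on $J$ there is a labeling $\chi$ such that $\nu(\chi^{-1}(l))\le1/n$ for $l=1,...,n$.
\end{lemma}

\begin{proof}
Arrange $J$ in the order of decreasing weights and cut it into $k$ consecutive blocks of size $n$. Give label $0$ to the first block, and label $l$ to the $l$-th element of each remaining block. The weight of any element of block $i+1$ is at most $1/n$ times the weight of block $i$. It remains to sum over $i$.
\end{proof}

For $a<b$, the failure of concavity on the interval $[a,b]$ is measured by
\begin{equation}\label{defect}
\Delta(a,b):=\sup\Big\{\sum_{i=1}^r\mu_i\rho(F_i)-\rho\Big(\sum_{i=1}^r\mu_iF_i\Big)\Big\},
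\end{equation}
where the supremum is over all $r$, probability vectors $\mu$, and $F_i\in\cF$ supported in $[a,b]$. Thus $\rho$ is concave in $P$ iff $\Delta(a,b)=0$ for all $a<b$.

\begin{theorem}\label{th-gap}
Every static problem with costs in $[a,b]$ satisfies $\sV-W\le\Delta(a,b)$. Conversely, for every $\e>0$ there is a static problem with costs in $[a,b]$, a finite set $\U$ and a polytope $\cM$, such that
\[
V=\sV\quad\text{and}\quad V-W\ge\Delta(a,b)-\e .
\]
\end{theorem}

\begin{proof}
Choose a finite set $\U'\subset\U$ such that every $c_u$ is within $\e$, in the sup-norm, of some $c_{u'}$ with $u'\in\U'$. Let $K$ be the convex hull of the vectors $y(P):=(\R^P(c_u))_{u\in\U'}$, $P\in\cM$. Restricting $Q$ to $\U'$ and applying the minimax theorem gives
\begin{equation}\label{mixed}
\sV\le\min_Q\sup_{y\in K}\sum_{u\in\U'}Q(u)y_u=\sup_{y\in K}\min_{u\in\U'}y_u .
\end{equation}
If $y=\sum_i\mu_iy(P_i)$, then $\bar P:=\sum_i\mu_iP_i\in\cM$ and $y_u\le\R^{\bar P}(c_u)+\Delta(a,b)$ for all $u\in\U'$. Hence $\sV\le W+\e+\Delta(a,b)$, and the first assertion follows.

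For the converse, fix $\mu$ and $F_1,...,F_r$ as in \eqref{defect}, and let $F:=\sum_i\mu_iF_i$. On a finite probability space $(\Omega,P_0)$ take random variables $X_1,...,X_n$ such that $\lfloor n\mu_i\rfloor$ of them have distribution $F_i$, $i=1,...,r$, and the remaining ones equal the constant $a$. Let also $X_0:=a$. Consider the problem in which $\U$ is the set of labelings and
\[
\Xi:=J\times\Omega,\qquad \cM:=\{\nu\times P_0:\ \nu\text{ is a probability vector on }J\},\qquad c_\chi(j,\omega):=X_{\chi(j)}(\omega).
\]
Given $\nu$, choose $\chi$ by Lemma \ref{lem-label}. The distribution of $c_\chi$ is then a mixture which gives weight at most $\mu_i$ to each $F_i$, and the remaining weight to $\delta_a$. It is therefore $\preceq F$, and consequently $W\le\rho(F)$.

On the other hand, for every labeling $\chi$,
\begin{equation}\label{aver}
\frac1{nk}\sum_{j\in J}\R^{\delta_j\times P_0}(c_\chi)=\frac ak+\Big(1-\frac1k\Big)\frac1n\sum_{l=1}^n\rho(X_l)=:v .
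\end{equation}
Add one more control, having the constant cost $v\in[a,b]$. This does not increase $W$, and ensures that $V\le v$. Identity \eqref{aver} holds for the new control as well, and averaging it with respect to any $Q$ shows that $\sV\ge v$. Thus $V=\sV=v$ and $V-W\ge v-\rho(F)$. Finally, $v\to\sum_i\mu_i\rho(F_i)$ as $n,k\to\infty$.
\end{proof}

If $\rho$ is concave in $P$, then the first part of the theorem, applied backward in time, gives $\sV_t(\cdot)=W_t(\cdot)$. Otherwise the second part gives a problem which has a non-randomized optimal policy and a positive duality gap. We obtain that the concavity condition in \cite[Proposition 3.1]{SL25} cannot be replaced by any weaker condition on the functional.

\begin{cor}\label{cor-concave}
The following are equivalent: {\rm(i)} $\rho$ is concave in $P$; {\rm(ii)} in every problem $\sV_t(\cdot)=W_t(\cdot)$ for all $t$; {\rm(iii)} every problem having a non-randomized optimal policy has no duality gap.
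\end{cor}

\section{Convex problems}\label{sec-convex}

Suppose for a moment that both $\rho$ and the problem are convex. By backward induction, the function $\R^P[\,\cdot\,]$ in \eqref{dynV} is convex in $(x,u)$ for every $P$, and $V_t$ is convex. By Jensen's inequality, $Q$ in \eqref{dynR} can then be replaced by the Dirac measure at its mean. Hence a non-randomized optimal policy exists (cf., \cite[Section 3.2]{SL25}). In particular, every convex functional has the following property.
\begin{itemize}
\item[(N)] In every static linear problem, $V=\sV$.
\end{itemize}

A counterexample for a non-convex functional has to meet two requirements. No convex combination of the controls used by $Q$ should be a good deterministic control. At the same time $Q$ should be good against every mixture of the measures available to the nature, although $\rho$ may be discontinuous along mixtures. We use two constructions. The first shows that (N) forces regularity along mixtures, and the second uses that regularity.

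\subsection{Two constructions}

Let $F\in\cF$, $b:=\max F$ and $p:=F(\{b\})$. For $s\in(-p,1]$ define
\[
F^{(s)}:=(1-s)F+s\delta_b .
\]
This is a probability distribution having positive mass at $b$, and $\rho(F^{(s)})$ is nondecreasing in $s$. For $X\sim F$ denote $\rho^+(X)=\rho^+(F):=\lim_{s\downarrow0}\rho(F^{(s)})$.

\begin{lemma}\label{lem-first}
Let $X\sim F\in\cF$ take values in $[a,b]$, where $b=\max X$, and let $\G$ be a finite sigma subalgebra. Then for every $\e>0$ there is a static linear problem with costs in $[a,b]$ such that
\[
V\ge\rho(\bbe[X|\G])-\e\quad\text{and}\quad\sV\le\rho^+(X)+\e .
\]
\end{lemma}

\begin{proof}
We first approximate $\bbe[X|\G]$ by an average of copies of $X$, which is a standard device (cf., \cite{JST}). For an atom $A$ of $\G$, let $q_A:[0,1)\to[a,b]$ be the quantile function of $X$ conditional on $A$. Let $\Theta$ be uniform on $[0,1)$ and independent of $\G$. On $A$ define $X_l:=q_A((\Theta+l/n)\bmod1)$, $l=1,...,n$. Each $X_l$ has distribution $F$. On $A$ their average is a Riemann sum of the monotone function $q_A$ for the partition into $n$ equal intervals. Hence
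\begin{equation}\label{riemann}
\frac1n\sum_{l=1}^nX_l\ge\bbe[X|\G]-\frac{b-a}n .
\end{equation}

Let $X_0:=b$. For a labeling $\chi$, let $P_\chi$ be the distribution of the vector $(X_{\chi(j)})_{j\in J}$ on $\Xi:=(\supp(F))^J$. Let $\cM$ be the convex hull of the measures $P_\chi$, let $\U$ be the set of probability vectors on $J$, and let $c_u(\xi):=\sum_{j\in J}u_j\xi_j$.

Given $u\in\U$, apply Lemma \ref{lem-label} with $\nu=u$, and put $w_l:=u(\chi^{-1}(l))\le1/n$, $l=1,...,n$. Under $P_\chi$ the cost is distributed as
\[
\sum_{l=1}^nw_lX_l+\sum_{l=1}^n\Big(\frac1n-w_l\Big)b\ \ge\ \frac1n\sum_{l=1}^nX_l .
\]
By \eqref{riemann} it follows that $V\ge\rho(\bbe[X|\G])-(b-a)/n$.

Under any $P\in\cM$, the coordinate $\xi_j$ has distribution $F^{(s_j)}$, where $s_j\in[0,1]$ and $\sum_{j\in J}s_j=n$. The average of the $s_j$ is $1/k$, so the proportion of indices with $s_j>k^{-1/2}$ is at most $k^{-1/2}$. Taking $Q$ uniform on the vertices of $\U$, we obtain
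\[
\sV\le\rho\big(F^{(k^{-1/2})}\big)+(b-a)k^{-1/2}.
\]
It remains to take $n$ and $k$ large.
\end{proof}

Property (a) below is well known for convex law invariant functionals; for non-convex functionals having it see \cite{MW}. Here it is derived from (N).

\begin{lemma}\label{lem-reg}
Suppose that {\rm(N)} holds. Then $\rho^+=\rho$, and the following hold.
\begin{itemize}
\item[\rm(a)] $\rho(\bbe[X|\G])\le\rho(X)$ for every finite sigma subalgebra $\G$.
\item[\rm(b)] If $F,G\in\cF$ are supported in $[a,b]$ and $p:=F(\{b\})>0$, then $\rho(G)\le\rho(F)+(b-a)\,d(F,G)/p$.
\item[\rm(c)] If $X\sim F$ and $\max X=0$, then $\rho(F^{(-s)})\le\rho((1+s)X)$ for $0<s<F(\{0\})$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem-first} and (N), we have $\rho(\bbe[X|\G])\le\rho^+(X)$. In the setting of (b), take $X\sim F$ and $X'\sim G$ which differ with probability $d(F,G)$, and let $A:=\{X\ne X'\}\cup\{X=b\}$. Let $Y$ be equal to $\bbe[X|A]$ on $A$, and to $X$ outside $A$. Then $Y$ is a conditional expectation of $X$. Since $\bbe[b-X|A]\le(b-a)d(F,G)/p$, we have $X'\le Y+(b-a)d(F,G)/p$. Therefore
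\begin{equation}\label{slack}
\rho(G)\le\rho^+(F)+(b-a)\,d(F,G)/p .
\end{equation}
Apply \eqref{slack} with $F^{(-s)}$ and $F^{(s)}$ in place of $F$ and $G$, where $0<s<p$. By monotonicity $\rho^+(F^{(-s)})\le\rho(F)$, and thus
\[
\rho(F^{(s)})\le\rho(F)+2s(b-a)/(p-s).
\]
Letting $s\downarrow0$ gives $\rho^+=\rho$. This proves (a) and (b).

For (c), let $Y\sim F^{(-s)}$ and let $B$ be an independent Bernoulli variable with mean $1/(1+s)$. Then $BY\sim F$ and $\bbe[(1+s)BY|Y]=Y$, so that (c) follows from (a).
\end{proof}

We say that a random variable $X$ with $\max X=0$ is {\em sensitive} if there is $\gamma>0$ such that $\rho((1+s)X)\le\rho(X)-\gamma s$ for all small $s>0$. In the second construction the nature can raise the risk of one extreme control, but only by lowering the risk of the other one.

\begin{lemma}\label{lem-second}
Suppose that {\rm(N)} holds. Let $X,Y$ be jointly distributed with $\max X=\max Y=0$, where $X$ is sensitive and $\rho(Y)<0$. Let $\varphi:[0,1]\to\bbr$ be continuous, and suppose that $H(u):=\rho((1-u)X+uY)+\varphi(u)$ satisfies
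\begin{equation}\label{above}
H(u)>(1-u)H(0)+uH(1),\quad0<u<1 .
\end{equation}
Then there are a finite set $\Xi\subset\bbr^2$, a segment $\cM$ and an affine function $\ell$, such that $\sV<V$ in the static problem with $\U=[0,1]$ and
\[
c_u(\xi)=(1-u)\xi_1+u\xi_2+\ell(u)+\varphi(u).
\]
\end{lemma}

\begin{proof}
An affine change of $\varphi$ can be absorbed in $\ell$, so we can assume that $H(0)=H(1)=0$. Let $F$ and $G$ be the distributions of $X$ and $Y$. By Lemma \ref{lem-reg}(c) there are $\gamma,s_1>0$ such that
\[
f(s):=\rho(F^{(-s)})-\rho(F)\le-\gamma s,\quad0\le s\le s_1 .
\]
The function $g(r):=\rho(G^{(r)})-\rho(G)$ is nondecreasing on $[0,1]$, with $g(0)=0$ and $g(1)=-\rho(Y)>0$. By Lemma \ref{lem-reg}(b) it is Lipschitz continuous, say with constant $C$. Let $r_0<1$ be its largest zero, and choose $r_1\in(r_0,1]$ with $C(r_1-r_0)\le\gamma s_1/3$. Then $g(r_1)>0$, and
\[
g(wr_1)\le C[wr_1-r_0]_+\le Cw(r_1-r_0)\le w\gamma s_1/3,\quad0\le w\le1 .
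\]

Let $P_0$ be the distribution of $(X,Y)$, let $P_1:=F^{(-s_1)}\times G^{(r_1)}$, and let $\cM$ consist of the measures $P_w:=(1-w)P_0+wP_1$, $w\in[0,1]$. The marginals of $P_w$ are $F^{(-ws_1)}$ and $G^{(wr_1)}$. The function
\[
H_1(u):=\R^{P_1}\big[(1-u)\xi_1+u\xi_2\big]+\varphi(u)
\]
is continuous and $H_1(1)=g(r_1)>0$. Together with \eqref{above} this shows that
\[
m:=\min_{1/2\le u\le1}\max\{H(u),H_1(u)\}>0 .
\]
Put $\ell(u):=2m(1-u)$. For $u\le1/2$ the risk under $P_0$ is $H(u)+\ell(u)\ge m$. For $u\ge1/2$ the risk is at least $m$ under $P_0$ or under $P_1$. Thus $V\ge m$. For $Q:=\frac14\delta_0+\frac34\delta_1$, the averaged risk under any $P_w$ is
\[
\tfrac14\big(f(ws_1)+2m\big)+\tfrac34g(wr_1)\le m/2 .
\]
Thus $\sV\le m/2<V$.
\end{proof}

\paragraph{Variables with a common maximum.}
Sensitive variables are obtained as follows. Consider a finite probability space $\Omega$, all of whose points have positive probability, with a marked point $e$. Let
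\begin{equation}\label{slice}
\s:=\{Z:\Omega\to\bbr:\ Z(e)=0,\ Z(\omega)<0\text{ for }\omega\ne e\}.
\end{equation}
For $Z_0,Z_1\in\s$ put $Z_u:=(1-u)Z_0+uZ_1$ and $h(u):=\rho(Z_u)$, $u\in[0,1]$. The function $h$ is nonpositive and, by \eqref{lip}, Lipschitz continuous. For $u\in(0,1)$ we have that
\begin{equation}\label{sens}
h'(u)>0\ \text{ implies that $Z_u$ is sensitive and }\rho(Z_u)<0 .
\end{equation}
Indeed, since $Z_u<0$ outside $e$, there is $\eta>0$ such that $Z_u\le-\eta(Z_1-Z_0)$. Hence $(1+s)Z_u\le Z_{u-\eta s}$, and so $\rho((1+s)Z_u)\le h(u-\eta s)\le h(u)-\eta sh'(u)/2$ for small $s>0$. Also $h(u)<0$, because $h\le0$ and $h'(u)>0$.

Any nonpositive variables on a finite space can be moved into such a set $\s$. Multiply the probabilities by $1-\e$ and adjoin a new point $e$ of probability $\e\in(0,1)$. For $Z\le0$, let $\sA_\e Z$ be equal to $Z-\e$ on the original points and to $0$ at $e$. If $Z\sim F$, denote the distribution of $\sA_\e Z$ by $\sA_\e F$. The mapping $\sA_\e$ is affine both on variables and on distributions. By monotonicity,
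\begin{equation}\label{adj1}
\rho(\sA_\e F)\ge\rho(F)-\e .
\end{equation}
If $\max F=0$, then $\sA_\e F\preceq F^{(\e)}$. Under (N) we therefore have by Lemma \ref{lem-reg} that
\begin{equation}\label{adj2}
\lim_{\e\downarrow0}\rho(\sA_\e F)=\rho(F)\quad\text{if }\max F=0 .
\end{equation}

\subsection{Existence of non-randomized optimal policies}

\begin{theorem}\label{th-convex}
The following are equivalent: {\rm(i)} $\rho$ is convex; {\rm(ii)} every convex problem has a non-randomized optimal policy; {\rm(iii)} every linear problem with $T\le2$ has a non-randomized optimal policy.
\end{theorem}

\begin{proof}
That (i) implies (ii) was shown at the beginning of Section \ref{sec-convex}, and (ii) clearly implies (iii). Suppose that (iii) holds, and hence so does (N), but that $\rho$ is not convex.

Since $Z\mapsto\max Z$ is convex, there is $Z$ with $\rho(Z)<\max Z=0$. By \eqref{adj2}, for small $\e$ the variable $Z_0:=\sA_\e Z\in\s$ satisfies $\rho(Z_0)<0$. Let $Z_1:=\eta Z_0$, with $\eta>0$ so small that $\rho(Z_1)>\rho(Z_0)$. The corresponding Lipschitz function $h$ has a positive derivative at some point of $(0,1)$. By \eqref{sens} there exists a sensitive variable $X$ with $\rho(X)<0$.

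Since $\rho$ is not convex, there are $Z',Z''$ such that $\varphi(x):=\rho((1-x)Z'+xZ'')$ exceeds its chord at some point of $(0,1)$. Passing to a maximal interval on which this happens, we can assume that $\varphi(x)>(1-x)\varphi(0)+x\varphi(1)$ for all $x\in(0,1)$. Lemma \ref{lem-second} applies with this $\varphi$ and with $Y=X$, and provides $\Xi$, $\cM$ and $\ell$.

Consider the following linear problem with $T=2$ and zero final cost. At the first stage $\U_1=[0,1]$, $\cM_1=\cM$, the cost is $(1-u)\xi_1+u\xi_2+\ell(u)$, and the next state is $x=u$. At the second stage there is one control, the only element of $\cM_2$ is the distribution of $\zeta:=(Z',Z'')$, and the cost is $(1-x)\zeta_1+x\zeta_2$. Then $V_2=\sV_2=\varphi$. Hence the first stage equations are those of the problem in Lemma \ref{lem-second}, and $\sV_1<V_1$. This contradicts (iii).
\end{proof}

\subsection{Duality gap}

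A convex functional, for instance $Z\mapsto\max Z$, may be discontinuous in $P$ at the relative boundary of $\cM$. For this reason we apply Sion's theorem on the relative interior.

\begin{lemma}\label{lem-sion}
Suppose that $\rho$ is convex, and is quasi-concave in $P$. Then in every static convex problem
\[
V=W=\sup_{P\in\ri(\cM)}\min_{u\in\U}\R^P(c_u).
\]
\end{lemma}

\begin{proof}
Property (N) holds, and all measures in $\ri(\cM)$ have the same support. So by Lemma \ref{lem-reg}(b), the function $P\mapsto\R^P(Z)$ is continuous on $\ri(\cM)$ for every $Z$. Let $P\in\cM$, $P'\in\ri(\cM)$ and $P_w:=(1-w)P+wP'$. Let $b$ be the largest value of $Z$ on $\supp(P)$. Again by Lemma \ref{lem-reg}(b),
\[
\R^{P_w}(Z)\ge\R^{P_w}(\min\{Z,b\})\ge\R^P(Z)-O(w)\quad\text{as }w\downarrow0 .
\]
Thus $V$ does not change if $\cM$ is replaced by $\ri(\cM)$. By Sion's theorem $V$ is equal to the supremum in the statement, which is at most $W$. Since $W\le V$, the proof is complete.
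\end{proof}

\begin{theorem}\label{th-nogap}
The following are equivalent: {\rm(i)} $\rho$ is convex, and is quasi-concave in $P$; {\rm(ii)} no convex problem has a duality gap; {\rm(iii)} no linear problem with $T\le2$ has a duality gap.
\end{theorem}

\begin{proof}
Under (i) the functions $V_t$ of a convex problem are convex, and (ii) follows from Lemma \ref{lem-sion} by backward induction. Clearly (ii) implies (iii). Suppose that (iii) holds. Then $\rho$ is convex by Theorem \ref{th-convex}.

Suppose that $\rho$ is not quasi-concave in $P$. That is, for some $F,G$ and $F_w:=(1-w)F+wG$, there is $w_*\in(0,1)$ with $\rho(F_{w_*})<\min\{\rho(F),\rho(G)\}$. By translation we can assume that $\max F_{w_*}=0$. By \eqref{adj1} and \eqref{adj2}, the strict inequality is preserved when $F,G$ are replaced by $\sA_\e F,\sA_\e G$ with small $\e$. After this replacement all $F_w$ are supported in $(-\infty,0]$ and have the same mass $\e$ at $0$. By Lemma \ref{lem-reg}(b), $\rho(F_w)$ is continuous in $w\in[0,1]$. Passing to a subsegment, we can therefore assume that
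\[
\rho(F)=\rho(G)=:v\quad\text{and}\quad\rho(F_w)<v,\quad0<w<1 .
\]
Let $X\sim F$ and $Y\sim G$. For large $L\ge2$ the distribution of $LX$ is $\preceq F_{1/2}$, and hence $\rho(LX)<v$. Since $s\mapsto\rho(sX)$ is convex and $\rho(X)=v$, it follows that $\rho(2X)<v$. Similarly $\rho(2Y)<v$.

Let $\Xi$ be the disjoint union of $\supp(F)$ and $\supp(G)$. Let $P_0$ be $F$ placed on the first part, let $P_1$ be $G$ placed on the second, and let $\cM$ consist of the measures $P_w:=(1-w)P_0+wP_1$. Take $\U:=[-1,1]$, with cost $(1-u)\xi$ on the first part and $(1+u)\xi$ on the second. Since $\xi\le0$, the risk is at least $v$ under $P_0$ if $u\ge0$, and under $P_1$ if $u\le0$. Thus $V\ge v$.

On the other hand, the function
\[
w\mapsto\min_{u\in\{-1,0,1\}}\R^{P_w}(c_u)
\]
is continuous on $[0,1]$ by Lemma \ref{lem-reg}(b), because the costs are nonpositive and vanish with probability at least $\e$. It is less than $v$ everywhere: take $u=-1$ for $w=0$, $u=1$ for $w=1$, and $u=0$ otherwise. Hence $W<v$, which contradicts (iii).
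\end{proof}

\begin{example}
The conditions in Corollary \ref{cor-concave} and Theorems \ref{th-convex} and \ref{th-nogap} differ already for standard coherent risk measures. The Average Value-at-Risk satisfies all three.

The mean-upper-semideviation $\rho(Z)=\bbe[Z]+\bbe[Z-\bbe[Z]]_+$ is convex but not quasi-concave in $P$ (cf., \cite{DKW}). It equals $0.19$ at both $0.9\delta_0+0.1\delta_1$ and $0.1\delta_{-3}+0.7\delta_0+0.2\delta_1$, and equals $0.15$ at their midpoint. So convex problems need no randomization, but some of them have no saddle point. In particular, in the discussion of convex problems at the end of \cite[Section 3.2]{SL25}, absence of a duality gap does not follow from convexity of the functional alone.

The expectile, defined as the root $z$ of $2\,\bbe[Z-z]_+=\bbe[z-Z]_+$, is convex. It is quasi-concave in $P$, since $\rho(F)\ge z$ is a linear inequality in $F$. It is not concave in $P$: its values at $\frac34\delta_0+\frac14\delta_1$, at $\frac34\delta_0+\frac14\delta_{-2}$ and at their midpoint are $2/5$, $-2/7$ and $0$. So convex problems have no duality gap, but the saddle point criterion fails for some non-convex problem.
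\end{example}

\subsection{Single stage problems}

We now describe the functionals for which the second stage in Theorem \ref{th-convex} is needed. We say that $\rho$ is {\em capped} if
\begin{equation}\label{capped}
\rho(Z)=\min\{\sigma(Z)+\kappa,\ \max Z\},
\end{equation}
where $\kappa>0$ and $\sigma$ is a convex law invariant functional satisfying Assumption \ref{ass-basic}.

\begin{theorem}\label{th-static}
If {\rm(N)} holds, then $\rho$ is convex or capped. Conversely, if $\rho$ is of the form \eqref{capped} with $\sigma$ quasi-concave in $P$, then $V=\sV=W$ in every static convex problem.
\end{theorem}

\begin{proof}
Suppose that (N) holds. In the first two steps we use the set $\s$ of \eqref{slice} and the notation following it.

{\em Step 1. If $h<0$ on $[0,1]$, then $h$ is convex.} Otherwise there are an affine function $\ell$ and points $u_0<u_*<u_1$ such that $h<\ell$ at $u_0$ and $u_1$, while $h>\ell$ at $u_*$. These inequalities are preserved under small perturbations of $\ell$. So we can assume that the slope of $\ell$ is nonzero and, reversing the segment if necessary, positive. The Lipschitz function $h-\ell$ maps the null set where it is not differentiable onto a null set. After adding a small constant to $\ell$, we can therefore assume that $h$ is differentiable at every point of $(0,1)$ where $h=\ell$.

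Let $(u',u'')$ be the connected component of $\{h>\ell\}$ containing $u_*$. Then $h'(u')>0$, so $X:=Z_{u'}$ is sensitive by \eqref{sens}. Lemma \ref{lem-second}, with $Y:=Z_{u''}$ and $\varphi=0$, gives a static linear problem violating (N).

{\em Step 2. If $h(0)<0$ and $h(1)<0$, then $h<0$ on $[0,1]$.} Consider the continuous function
\[
m(r):=\max_{u\in[0,1]}\rho\big(Z_u-r\ind_{\Omega\setminus\{e\}}\big),\quad r\ge0 .
\]
For large $r$ all the variables in this expression are $\le Z_0$, and so $m(r)<0$. Whenever $m(r)<0$, Step 1 applies to the shifted segment, and together with monotonicity gives $m(r)\le\max\{h(0),h(1)\}$. Thus $m$ takes no values strictly between $\max\{h(0),h(1)\}$ and $0$. By continuity $m(0)<0$.

Steps 1 and 2 show that the set $\{Z\in\s:\rho(Z)<0\}$ is convex, and that $\rho$ is convex on it.

{\em Step 3. If $X_1,...,X_r$ are jointly distributed with $\rho(X_i)<\max X_i$, and $\lambda$ is a probability vector, then}
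\begin{equation}\label{partial}
\rho\Big(\sum_i\lambda_iX_i\Big)\le\sum_i\lambda_i\rho(X_i).
\end{equation}
By translation we can assume that $\max X_i=0$ for all $i$. By \eqref{adj2}, for small $\e$ the variables $\sA_\e X_i\in\s$ have negative risk. By \eqref{adj1} and the preceding steps,
\[
\rho\Big(\sum_i\lambda_iX_i\Big)-\e\le\rho\Big(\sum_i\lambda_i\sA_\e X_i\Big)\le\sum_i\lambda_i\rho(\sA_\e X_i).
\]
Letting $\e\downarrow0$ and using \eqref{adj2} we obtain \eqref{partial}.

{\em Step 4. The representation.} If $\rho(Z)=\max Z$ for all $Z$, then $\rho$ is convex. Otherwise, let $\bar\sigma(F)$ be the infimum of $\sum_i\lambda_i\rho(X_i)$ over all families as in Step 3 such that $F\preceq G$, where $G$ is the distribution of $\sum_i\lambda_iX_i$. Such families exist, since we can take a large translate of one variable $X$ with $\rho(X)<\max X$. By \eqref{partial} we have $\bar\sigma\ge\rho$. Clearly $\bar\sigma$ is monotone and translation equivariant.

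It is also convex. Indeed, given jointly distributed $Z,Z'$ and admissible families for each of them, couple the first family with $Z$ so that $Z\le\sum_i\lambda_iX_i$, and couple the second with $Z'$ in the same way. Take the two families conditionally independent given $(Z,Z')$. Their union, with the weights multiplied by $\tau$ and $1-\tau$ respectively, is admissible for $\tau Z+(1-\tau)Z'$.

If $\rho(Z)<\max Z$, then the family consisting of $Z$ alone shows that $\bar\sigma(Z)=\rho(Z)$. Hence $\rho(Z)=\min\{\bar\sigma(Z),\max Z\}$ for all $Z$. Let $\kappa:=\bar\sigma(0)\ge0$. If $\kappa=0$, then $\bar\sigma(Z)\le\max Z$, and $\rho=\bar\sigma$ is convex. If $\kappa>0$, then \eqref{capped} holds with $\sigma:=\bar\sigma-\kappa$.

For the converse, consider a static convex problem, and let $V_\sigma$ be its value $V$ for the functional $\sigma$. Let $\Xi'$ be the common support of the measures in $\ri(\cM)$, which contains the support of every $P\in\cM$. Put $M:=\min_{u\in\U}\max_{\xi\in\Xi'}c_u(\xi)$. Then $V\le\min\{V_\sigma+\kappa,M\}$. For $P\in\ri(\cM)$ we have
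\[
\min_{u\in\U}\R^P(c_u)=\min\Big\{\min_{u\in\U}\sigma(c_u)+\kappa,\ M\Big\},
\]
where $\sigma$ is evaluated under $P$. Taking the supremum over such $P$ and applying Lemma \ref{lem-sion} to $\sigma$, we obtain $W\ge\min\{V_\sigma+\kappa,M\}\ge V$.
\end{proof}

\begin{example}
Let $\rho(Z):=\min\{\bbe[Z]+1,\max Z\}$. If $Z$ takes the values $0$ and $-4$ with equal probabilities, then $\rho(Z)=-1$ and $\rho(Z/2)=\rho(0)=0$, so $\rho$ is not convex. By Theorem \ref{th-static}, randomization does not help in any static convex problem. By Theorem \ref{th-convex}, it does help in some linear problem with two stages.
\end{example}

A capped functional is equal to $\max Z$ whenever the values of $Z$ lie in an interval of length $\kappa$. If it is positively homogeneous, it is therefore equal to $\max Z$ for all $Z$, and is convex. Variables with two values show that it is not continuous in $P$. They also show that it is not strictly monotone, where strict monotonicity means that $\rho(Z)>\rho(Z')$ if $Z\ge Z'$ and $P(Z>Z')>0$. This gives the following.

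\begin{cor}
Suppose that $\rho$ is positively homogeneous, or strictly monotone, or that $\R^P(Z)$ is continuous in $P$ on every finite sample space. Then every static convex problem has a non-randomized optimal policy iff $\rho$ is convex.
\end{cor}

\begin{remark}
We do not determine which functionals of the form \eqref{capped} have property (N) when $\sigma$ is not quasi-concave in $P$. This does not affect Theorems \ref{th-convex} and \ref{th-nogap}. Note also that all our counterexamples have finitely supported noise, so the necessity statements remain true when more general noise is allowed.
\end{remark}

\section{The Value-at-Risk measure}\label{sec-var}

Consider now $\R^P(Z)=\VaR^P_\alpha(Z):=\inf\{z:P(Z\le z)\ge1-\alpha\}$, where $\alpha\in(0,1)$. For a variable with finitely many values,
\begin{equation}\label{varlin}
\VaR^P_\alpha(Z)\ge z\quad\text{iff}\quad P(Z\ge z)>\alpha .
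\end{equation}
In \cite[Section 3.2]{SL25} the Value-at-Risk is listed among the functionals which are concave in $P$. This is not correct, since $\VaR^P_\alpha(\ind_A)$ jumps from $0$ to $1$ as $P(A)$ passes $\alpha$ (see \cite{WWW} for general distortion functionals). The corresponding conclusion fails as well.

\begin{example}
Let $\alpha=1/2$, $\Xi=\{1,2\}$, and let $\cM$ consist of all probability measures on $\Xi$. Take three controls, with costs $\ind_{\{1\}}$, $\ind_{\{2\}}$ and $1/2$. The risk of each control, averaged over $P=\delta_1$ and $P=\delta_2$, is $1/2$. Hence $V=\sV=1/2$. Under any $P$ one of the two points has probability at most $1/2$, and so $W=0$. A non-randomized optimal policy exists, but a saddle point does not.
\end{example}

In general both failures can be as large as the range of the costs permits.

\begin{proposition}
Let $\R^P=\VaR^P_\alpha$ and $\e>0$. There is a static problem with costs in $[0,1]$ such that $V=\sV$ and $V-W\ge1-\e$. There is also a static linear problem with costs in $[0,1]$ such that $V\ge1-\e$ and $\sV\le\e$.
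\end{proposition}

\begin{proof}
Let $\eta>0$ be small. The Bernoulli distribution with mean $\alpha$ is a mixture of $\delta_0$ and the Bernoulli distribution with mean $\alpha+\eta$, the latter having weight $\alpha/(\alpha+\eta)$. Hence $\Delta(0,1)=1$, and Theorem \ref{th-gap} gives the first assertion.

For the second, take events $A\subset B$ of probabilities $\alpha-\eta$ and $\alpha+\eta$. Let $X:=\ind_A$, and let $\G$ be generated by $B$. Then $\rho^+(X)=0$ and $\rho(\bbe[X|\G])=(\alpha-\eta)/(\alpha+\eta)$. It remains to apply Lemma \ref{lem-first}.
\end{proof}

One could still hope that some other simple condition characterizes existence of non-randomized optimal policies for the Value-at-Risk. The next result excludes any condition verifiable in polynomial time, unless ${\rm P}={\rm NP}$. Its proof uses the classical encoding of colorings of a graph as independent sets in its product with a complete graph.

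\begin{theorem}
Let $\R^P=\VaR^P_\alpha$ with a fixed rational $\alpha\in(0,1)$. Consider static problems with finite $\U$, given by a table of rational costs and by rational linear inequalities defining $\cM$. Existence of a saddle point can be decided in polynomial time, while deciding existence of a non-randomized optimal policy is NP-complete.
\end{theorem}

\begin{proof}
By \eqref{varlin}, the value $V$ can be computed by solving a linear program for each entry of the table. The vector $y(P):=(\VaR^P_\alpha(c_u))_{u\in\U}$ takes finitely many values, so all suprema are attained. For a given rational vector $y$, existence of $P\in\cM$ with $y(P)\ge y$ is, by \eqref{varlin}, feasibility of a system of strict and non-strict linear inequalities. This can be decided in polynomial time. A saddle point exists iff this system is feasible for $y=(V,...,V)$.

For $\U'=\U$ the inequality in \eqref{mixed} is an equality. Hence $\sV=V$ iff some convex combination of vectors $y(P)$ is $\ge(V,...,V)$. By Carath\'eodory's theorem $|\U|+1$ vectors suffice. Their components are entries of the table, and they form a certificate which can be verified by linear programming. So the second question belongs to NP.

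For hardness we reduce from 3-colorability of a graph with $n$ vertices, which is NP-complete \cite{GJ}. Let $I$ be the set of the $3n$ pairs (vertex, color). Two distinct pairs {\em conflict} if they have the same vertex, or if they have adjacent vertices and the same color. Let $\Xi:=I\cup\{0,*\}$ and $\eta:=\min\{\alpha,1-\alpha\}/(3n)$. Let $\cM$ consist of the measures
\[
P(\{0\})=\alpha-\eta/2,\qquad P(\{i\})=\eta z_i,\quad i\in I,
\]
with the remaining mass at $*$, where $z\in[0,1]^I$ and $z_i+z_j\le1$ for all conflicting $i,j$. There is a control with cost $\ind_{\{0,i\}}$ for each $i\in I$, and one more control with constant cost $1/3$.

The risk of control $i$ is $1$ if $z_i>1/2$, and is $0$ otherwise. The sets $\{i:z_i>1/2\}$ which can occur are exactly the conflict-free subsets of $I$. In particular $V=1/3$.

If the graph has a 3-coloring, then its three cyclic shifts partition $I$ into three conflict-free sets. Averaged over three corresponding measures, every control has risk $1/3$, and hence $\sV=1/3=V$. If the graph has no 3-coloring, then every conflict-free set has at most $n-1$ elements. In that case the uniform distribution on $I$ gives $\sV\le(n-1)/(3n)<V$.
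\end{proof}

\end{document}
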